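# On the Fixed Points and Iterates of Wavelet Ridge Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wavelet ridge analysis is studied as a nonlinear map from signals to signals, for generalized Morse wavelets and for both amplitude and phase ridges. The map is first iterated on a smooth periodic oscillation of $N$ cycles, with positive amplitude and frequency and any fixed depth of modulation. For wavelet parameter $\beta\ge1$ and large $N$, the iterates follow a nonlinear diffusion with root-mean-square error $O(1/N)$, uniformly in the number of passes, and converge to a pure tone. The diffusion becomes linear when time and phase are interchanged: the times of the crests obey the heat equation. It never increases the energy of a signal if and only if $9\beta+6\ge5\gamma$. We then ask which signals are recovered with no bias at all, without assuming slow modulation. For each $\gamma$ and all sufficiently long wavelets, the only bounded signals recovered exactly along a continuous ridge are the pure tones. Boundedness cannot be dropped, because each of these wavelets also recovers exactly an unbounded power-law chirp, whose amplitude and frequency biases cancel.

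## I. Introduction

This paper concerns what happens when wavelet ridge analysis is applied to its own output. The method, due to Delprat et al. [1] and developed by Mallat [2], estimates a modulated oscillation by evaluating an analytic wavelet transform along a curve determined by the transform itself. A pure tone is returned unchanged, while a modulated signal generally acquires a bias.

Lilly and Olhede [3] found the time-varying form of this bias as a series in the signal's instantaneous modulation functions. They also proposed a practical test, in which the estimate is analyzed a second time and one prefers the wavelet that best reproduces it. Two questions follow naturally. Can a modulated signal pass this test perfectly? And where does the analysis lead if it is repeated indefinitely?

Later work has extended the bias expansion to multivariate signals [5] and to the windowed Fourier transform [6]. It has also addressed the regularity of ridges [7], their behavior under noise [8] and interference [9], and the wavelets for which the two kinds of ridge coincide [10]. As far as we know, neither of our questions has been treated. An expansion with an error bound cannot show that a bias is exactly zero. Nor does it control the iterates, since a wavelet can amplify a signal pointwise and each error moves the next ridge. Other iterated methods, such as adaptive local iterative filtering [11] and iterated Hilbert transforms [12], involve different maps.

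Several ideas are borrowed from other fields. Iterated nonlinear filters are known to produce diffusions, for example motion by mean curvature [13]. The frequency equation that arises here, and its linearization, are classical [14]. Our stability argument follows the pattern of Strang [15], with an inequality of the Lax–Nirenberg type [16]. The classification of fixed points uses point selection followed by a Liouville argument, as in [17].

Section II fixes notation. Section III describes the iterates, and Section IV the signals that are recovered exactly. A discussion follows, and the longer proofs are given in the appendices.

## II. Background

### A. The Analytic Wavelet Transform

The generalized Morse wavelet with parameters $\beta,\gamma>0$ [4], rescaled to have a unit peak at unit frequency, has the frequency response

$$m(\xi)=\xi^\beta\exp\{(\beta/\gamma)(1-\xi^\gamma)\}\quad(\xi>0),\qquad m(\xi)=0\quad(\xi\le0).$$

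Its duration is $P=\sqrt{\beta\gamma}$. With

$$b=3-\gamma,\qquad \kappa=\tfrac14(2P^2-2-b^2),$$

differentiation gives

$$m'(1)=0,\quad m''(1)=-P^2,\quad m'''(1)=bP^2,\quad m''''(1)=P^4+4\kappa P^2.\tag{1}$$

Let $D=-i\,d/dt$, so that $f(sD)$ is the filter with response $f(s\omega)$. The transform of a complex signal $z$ is

$$W(t,s)=m(sD)z(t).$$

When $z$ is the analytic part of a real signal, this is the transform of [3] with scale measured in units of the peak frequency. The time-domain wavelet is $O(|t|^{-\beta-1})$ [4], so $z$ may grow like any power of $|t|$ below $\beta$.

### B. Ridge Curves

Introduce the responses

$$g_{\rm a}(\xi)=\gamma^{-1}(\xi^\gamma-1)m(\xi),\qquad g_{\rm p}(\xi)=(\xi-1)m(\xi).$$

We write $g$ for either one, and note that $g(1)=0$ and $g'(1)=1$. Put $G=g(sD)z$ and $F=\Re\{G/W\}$. Since $\xi m'=-P^2g_{\rm a}$,

$$s\,\partial_s\ln|W|=-P^2F_{\rm a},\qquad s\,\partial_t\arg W-1=F_{\rm p}.$$

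**Definition 1 (Ridges).** A *ridge point* is a pair $(t,s)$ at which $W\ne0$, $F=0$ and $\partial_sF>0$. It is an amplitude ridge point if $g=g_{\rm a}$, and a phase ridge point if $g=g_{\rm p}$. A *ridge curve* is a continuous function $s(t)$ whose graph consists of ridge points. The associated *estimate* of $z$ is $W(t,s(t))$.

These are the ridge points of [3], except that the inequality for phase ridges is oriented so that a pure tone satisfies it. One type of ridge is fixed from now on, and all results hold for either choice.

**Lemma 1 (The Local Ridge).** For each $C_0$ there are constants $\sigma_0,\eta_0\in(0,1)$ and $C$ with the following property. Let $W(\sigma)$ and $G(\sigma)$ have norm at most $C_0$ in $C^2[-1,1]$, and suppose that

$$|W(0)-1|,\ |W'(0)|,\ |G(0)|,\ |G'(0)-1|\ \le\ \eta_0.\tag{2}$$

Then $|W|\ge\frac12$ and $F'\ge\frac12$ on $[-\sigma_0,\sigma_0]$, where $F=\Re\{G/W\}$. There is exactly one zero $\sigma_*$ of $F$ in this interval, and

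$$|\sigma_*|\le2|F(0)|\le\sigma_0/2,\qquad |W(\sigma_*)-W(0)|\le C|F(0)|\big(|W'(0)|+|F(0)|\big).\tag{3}$$

*Proof.* On the interval, both $W$ and $F'=\Re\{G'/W-GW'/W^2\}$ equal $1+O(\eta_0+\sigma_0)$. Choose $\sigma_0$ small, and then $\eta_0$ so small that $|F(0)|\le\sigma_0/4$. The last bound is Taylor's theorem. ∎

## III. Repeated Ridge Analysis

### A. The Ridge Flow

Let $a_0(t)>0$ and $\phi_0(t)-t$ be smooth and $2\pi$-periodic, with $\omega_0=\phi_0'>0$. For a positive integer $N$, the signal $a_0e^{iN\phi_0}$ executes $N$ cycles per period. Large $N$ makes the modulation slow, but its depth is unrestricted. We write $\|\cdot\|$ for the root-mean-square value over a period.

**Definition 2 (The Ridge Flow).** Let $T(0,\cdot)$ be the inverse function of $\phi_0$, and let $A(0,\theta)=a_0(T(0,\theta))$. For $\tau>0$, solve in turn the linear equations

$$T_\tau=T_{\theta\theta},\tag{4}$$

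$$A_\tau=A_{\theta\theta}+bqA_\theta+\Big[\frac b3q_\theta-\Big(\kappa+\frac{2b}3\Big)q^2\Big]A,\tag{5}$$

where $p=T_\theta$, $q=p_\theta/p$, and both $T-\theta$ and $A$ are $2\pi$-periodic in $\theta$. The *ridge flow* is the pair $(a,\phi)$ defined by

$$T(\tau,\phi(\tau,t))=t,\qquad a(\tau,t)=A(\tau,\phi(\tau,t)).$$

Thus $T$ is the time at which a given phase is reached, and $p$ is proportional to the local period. Since $p$ also solves the heat equation, it stays positive, and the flow exists for all $\tau$.

Let primes denote $t$-derivatives, and put $\omega=\phi'=1/p$. The chain rule gives $q=-\omega'/\omega^2$ and $2q^2-q_\theta=\omega''/\omega^3$. It turns (4) and (5) into

$$\phi_\tau=\frac{\omega'}{\omega^2},\qquad a_\tau=\frac{a''}{\omega^2}-b\,\frac{3a'\omega'+a\omega''}{3\omega^3}-\kappa\,\frac{\omega'^2}{\omega^4}\,a.\tag{6}$$

In particular $\omega_\tau=(\omega^{-2}\omega')'$, which is the equation studied in [14].

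### B. Theorem

As in practice, ridges are sought in a band of scales. Fix a compact interval $J\subset(0,\infty)$ whose interior contains the range of $1/\omega_0$. Given $z_n$, let $s_n(t)$ be the scale of its ridge point of largest $|W|$ among those with $Ns\in J$. Let $z_{n+1}$ be the resulting complex-valued estimate.

**Theorem 1 (The Ridge Diffusion Theorem).** Let $\beta\ge1$ and $\gamma>0$. There are positive constants $\eta,C,N_0$, depending only on $a_0,\phi_0,J,\beta,\gamma$, with the following property. Let $N\ge N_0$ and

$$z_0=a_0e^{iN\phi_0}+e_0,\qquad \|e_0\|\le\eta N^{-1/2},$$

where $e_0$ is $2\pi$-periodic. Then every $s_n$ is uniquely defined and smooth, and **for all** $n\ge0$,

$$\big\|z_n-a(\tau_n,\cdot)\,e^{iN\phi(\tau_n,\cdot)}\big\|\le C\big(N^{-1}+\|e_0\|\big),\qquad \tau_n=\frac{nP^2}{2N^2}.\tag{7}$$

As $n\to\infty$, $z_n$ converges in norm to a nonzero multiple of $e^{iNt}$.

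*Proof.* See Appendix A. ∎

The origin of (4) is easily seen. By the bias formula of [3], one pass changes $\phi$ by about $\tau_1\omega'/\omega^2$. A crest is therefore displaced by about $-\tau_1\omega'/\omega^3=\tau_1T_{\theta\theta}$. The content of the theorem is that the neglected terms stay small forever. The total phase $N\phi$ moves through order $N$ radians, and yet it is predicted to order $1/N$. The perturbation $e_0$ needs no smoothness, and may carry a fixed fraction of the energy of one cycle.

### C. Consequences

**Corollary 1 (Properties of the Flow).**

(i) The range of $\omega(\tau,\cdot)$ never expands.

(ii) As $\tau\to\infty$, $a$ tends to a constant $a_\infty>0$, and $\phi-t$ tends to the unweighted mean $\bar\phi$ of $\phi_0-t$. Hence, for $e_0=0$, the limit in Theorem 1 is $a_\infty e^{iN(t+\bar\phi)}+O(1/N)$.

(iii) The energy $\mathcal E(\tau)=\int_0^{2\pi}a^2\,dt$ is nonincreasing for every initial signal if and only if

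$$9\beta+6\ge5\gamma.\tag{8}$$

*Proof.* Part (i) is the maximum principle for $p$. The convergence in (ii) is shown in Step 1 of Appendix A, and the mean of $\phi-t$ is conserved because $\phi_\tau=-(1/\omega)'$.

For (iii), write $\mathcal E=\int A^2p\,d\theta$ and $v=A_\theta/A$. Using (4) and (5), and integrating by parts,

$$\begin{aligned}\frac{d\mathcal E}{d\tau}&=-2\int A^2p\,\Big[v^2+\Big(2-\frac b3\Big)vq+(b+\kappa)q^2\Big]d\theta\\&=-2\int A^2p\,\Big[\Big(v+\frac{\gamma+3}6q\Big)^2+\frac\gamma{18}(9\beta+6-5\gamma)\,q^2\Big]d\theta.\end{aligned}$$

This proves that (8) is sufficient. If (8) fails, then any nonconstant initial $p$, together with $A=p^{-(\gamma+3)/6}$, makes the derivative positive at $\tau=0$. ∎

In this limit the wavelet affects the phase only through $nP^2$, so that four passes act like one pass with twice the duration. The amplitude depends on the wavelet's shape as well. Condition (8) holds for all $\beta\ge1$ precisely when $\gamma\le3$. It fails for $(\beta,\gamma)=(3/2,6)$, which lies in the range found suitable in [3]. By Theorem 1, repeated analysis with that wavelet can add energy to a signal, however slow the modulation.

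## IV. Signals Recovered Without Bias

We now drop both periodicity and slow modulation.

**Definition 3 (Exact Recovery).** A continuous signal $z\not\equiv0$ on $\mathbb R$ is *exactly recovered* if there is a ridge curve $s(t)$, defined wherever $z(t)\ne0$, along which $W(t,s(t))=z(t)$.

The curve may wander over all scales, and it need not follow the largest ridge point.

### A. Bounded Signals

**Theorem 2 (The Ridge Rigidity Theorem).** For each $\gamma>0$ there is $P_0$ such that, if $P\ge P_0$, the bounded exactly recovered signals are precisely the pure tones $\zeta e^{i\omega t}$ with $\zeta\ne0$ and $\omega>0$.

*Proof.* See Appendix C. ∎

If the demodulated wavelet were a positive window, the triangle inequality would settle the matter at any maximum of $|z|$. No Morse wavelet has this property, because the real function $m(1+k)$ is not even. The wavelet can therefore amplify, and one must show that this gain cannot balance the smoothing. The proof does so by showing that an exactly recovered signal other than a tone has no point where its amplitude is nearly maximal.

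### B. An Unbiased Chirp

For unbounded signals a balance is possible. Let $c_*\approx1.597$ be the root in $(1,2)$ of

$$c\ln(1+c^2)=2\arctan c,$$

and let $v_*=[\frac12\ln(1+c_*^2)]^{1/2}\approx0.796$.

**Theorem 3 (The Unbiased Chirp).** For each $\gamma>0$ and all sufficiently large $P$, there is an exponent

$$\lambda=\frac{v_PP+iP^2}{c_P},\qquad (v_P,c_P)\to(v_*,c_*)\ \text{ as }P\to\infty,$$

such that the signal $t_+^\lambda$, equal to $t^\lambda$ for $t>0$ and to zero otherwise, is exactly recovered. For an exponent with the same asymptotic form, the analytic signal $(t+i0)^\lambda$ equals its estimate along a ridge curve at every $t>0$.

*Proof.* See Appendix D. ∎

This chirp has instantaneous frequency about $0.63P^2/t$, and its amplitude grows with exponent about $0.50P$. The lowest-order relative bias of [3] is $\frac12P^2\widetilde\rho_2$, where $\widetilde\rho_2$ is the second instantaneous modulation function. For the chirp this quantity tends to $\frac12(v_*^2-ic_*)$, which suggests an error of about 86%. The true error is zero. There is no conflict with [3], since the ratio $v_P/P$ of bandwidth to frequency exceeds the value $2/P^2$ allowed by the suitability criteria of that paper.

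## V. Discussion

On slowly modulated periodic signals, ridge analysis acts as one time step of a diffusion, and the approximation holds for any number of steps. The quantity that diffuses linearly is the local period, regarded as a function of cycle number. For long wavelets, no bounded modulated signal escapes bias, whatever its rate of modulation. A small residual on reanalysis of a finite record does not, however, imply weak modulation, as the chirp of Theorem 3 shows.

Some questions remain. The threshold $P_0$ comes from a compactness argument and is not explicit, and we do not know whether Theorem 2 holds for short wavelets. The unbounded fixed points have not been classified. It would also be useful to extend Theorem 1 to nonperiodic records and to stronger noise.

## Appendix A: Proof of the Ridge Diffusion Theorem

Put $\epsilon=1/N$, $\mu=e^{-\tau/2}$ and $\alpha=\ln a$. Let $Z=e^{\alpha+iN\phi}$, and let $Z_n$ be its value at $\tau_n$. Constants do not depend on $N$, $n$ or $\tau$. For a periodic signal $x$ with Fourier coefficients $\hat x_k$, write

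$$f[x](t)=\sum_kf\big(\epsilon k/\omega(\tau,t)\big)\,\hat x_k\,e^{ikt}.$$

Thus $m[Z]$ is the localized analytic signal of [3].

### Step 1: Decay of the flow

The function $p$ stays within its initial range and tends to its mean value $1$. Its $\theta$-derivatives are $O(e^{-\tau})$. Hence the coefficients of $A_\theta$ and $A$ in (5) are $O(e^{-\tau})$, along with all their derivatives. The maximum principle then gives $C^{-1}\le A\le C$.

For $j\ge1$, one integration by parts and Poincaré's inequality give

$$\frac d{d\tau}\|\partial_\theta^jA\|^2\le-\|\partial_\theta^{j+1}A\|^2+C_je^{-2\tau}\big(1+\|\partial_\theta^jA\|^2\big).$$

Since $\|\partial_\theta^jA\|\le\|\partial_\theta^{j+1}A\|$, Gronwall's inequality yields $\|\partial_\theta^jA\|=O(\mu)$. It follows that $A_\tau=O(\mu)$, so $A$ tends to a positive constant. Each $t$-derivative of $\alpha$ or $\omega$ of positive order is uniformly $O(\mu)$. By (6), so are $\alpha_{\tau\tau}$ and $\phi_{\tau\tau}$.

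### Step 2: One pass applied to the flow

Let $f$ be $(\xi\partial_\xi)^jm$ or $(\xi\partial_\xi)^jg$ with $j\le2$. Fix $t$, and let $s=\epsilon r/\omega(t)$ with $r$ in a compact subset of $(0,\infty)$. We need the expansion of [3] with a uniform remainder:

$$\frac{f(sD)Z(t)}{Z(t)}=\sum_{j=0}^5\frac{(-ir)^j}{j!}f^{(j)}(r)\,\widetilde\rho_j+O(\mu\epsilon^3).\tag{9}$$

Here $\widetilde\rho_j=r^{-j}\partial_y^je^{E(y)}|_{y=0}$, where $E$ is defined by $Z(t+sy)=Z(t)e^{iry}e^{E(y)}$ and $E(0)=0$.

To prove (9), write $f=f_1+f_2$ with $f_1\in C_c^\infty(0,\infty)$. Arrange that the bounded function $f_2$ vanishes on a fixed neighborhood of a compact interval containing all values of $r\omega(t')/\omega(t)$. If $f_2(sk)\ne0$, then $|N\omega(t')-k|\ge C^{-1}(N+|k|)$ for all $t'$. Four integrations by parts give $|\hat Z_k|\le C\mu(N+|k|)^{-4}$, because every resulting term contains a derivative of $\alpha$ or $\omega$. Thus $f_2$ contributes $O(\mu\epsilon^3)$.

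Next write $f_1(\xi)=\int\check f(y)e^{i\xi y}dy$ with $\check f$ a Schwartz function, so that

$$f_1(sD)Z(t)=Z(t)\int\check f(y)\,e^{iry}e^{E(y)}\,dy.$$

The real part of $E$ is bounded. Also $|E'|\le C\mu\epsilon(1+|y|)$, and $|E^{(j)}|\le C_j\mu\epsilon^{j-1}$ for $j\ge2$. Hence $|\partial_y^6e^E|\le C\mu\epsilon^3(1+|y|)^6$, and Taylor's theorem proves (9).

Up to errors $O(\mu\epsilon^3)$, we have $\widetilde\rho_5=0$ and

$$\widetilde\rho_1=\epsilon\frac{\alpha'}\omega,\quad \widetilde\rho_2=i\epsilon\frac{\omega'}{\omega^2}+\epsilon^2\frac{a''}{a\omega^2},\quad \widetilde\rho_3=i\epsilon^2\frac{3\alpha'\omega'+\omega''}{\omega^3},\quad \widetilde\rho_4=-3\epsilon^2\frac{\omega'^2}{\omega^4}.$$

Taking $r=1$, and using (1) and (6),

$$\begin{aligned}\ln\frac{m[Z]}Z&=\frac{P^2}2\widetilde\rho_2-\frac{P^4}8\widetilde\rho_2^{\,2}+\frac{ibP^2}6\widetilde\rho_3+\frac{P^4+4\kappa P^2}{24}\widetilde\rho_4+O(\mu\epsilon^3)\\&=\frac{P^2\epsilon^2}2(\alpha_\tau+iN\phi_\tau)+O(\mu\epsilon^3).\end{aligned}$$

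By Step 1, the last expression at $\tau=\tau_n$ also equals $\ln(Z_{n+1}/Z_n)$, with an error of the same order. For $f=g$, the terms of order $\epsilon$ in (9) are purely imaginary. We conclude that

$$m[Z_n]=Z_{n+1}+O(\mu\epsilon^3),\qquad \frac{g[Z_n]}{Z_n}=O(\mu\epsilon),\qquad \Re\frac{g[Z_n]}{Z_n}=O(\mu\epsilon^2).\tag{10}$$

### Step 3: An energy inequality

Choose $c_0>0$ so that

$$c_0(g_{\rm a}^2+g_{\rm p}^2)\le\tfrac12(1-m^2).\tag{11}$$

This is possible because $1-m^2$ has a nondegenerate double zero at $\xi=1$ and is bounded below away from it. We claim that

$$\|m[x]\|^2+c_0\|g_{\rm a}[x]\|^2+c_0\|g_{\rm p}[x]\|^2\le(1+C\mu\epsilon^2)\|x\|^2.\tag{12}$$

Define the real unit vector

$$\mathbf U(\xi)=\Big(m,\ \sqrt{c_0}\,g_{\rm a},\ \sqrt{c_0}\,g_{\rm p},\ \operatorname{sgn}(\xi-1)\sqrt{1-m^2-c_0g_{\rm a}^2-c_0g_{\rm p}^2}\,\Big).$$

The radicand has a nondegenerate double zero at $1$ and is bounded below away from it, so the last entry is smooth for $\xi>0$. Since $\beta\ge1$, every $(\xi\partial_\xi)^j\mathbf U$ is Lipschitz on $\mathbb R$.

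Put $\mathbf U_k(t)=\mathbf U(\epsilon k/\omega(t))$ and $\Delta_{kl}=\frac12|\mathbf U_k-\mathbf U_l|^2$. Then $\mathbf U_k\cdot\mathbf U_l=1-\Delta_{kl}$. For a trigonometric polynomial $x$, it follows that

$$\|\mathbf U[x]\|^2=\|x\|^2-\sum_{k\ne l}\hat x_k\overline{\hat x_l}\ \frac1{2\pi}\int_0^{2\pi}\Delta_{kl}\,e^{i(k-l)t}dt.$$

On $\mathbf U_k$, the derivative $\partial_t$ acts as $-(\omega'/\omega)\xi\partial_\xi$. So $\mathbf U_k-\mathbf U_l$ is $O(\epsilon|k-l|)$, and its first four $t$-derivatives are $O(\mu\epsilon|k-l|)$. This gives $|\partial_t^4\Delta_{kl}|\le C\mu\epsilon^2(k-l)^2$.

After four integrations by parts, the integral above is $O(\mu\epsilon^2(k-l)^{-2})$. The double sum is therefore at most $C\mu\epsilon^2\|x\|^2$ in modulus. This proves (12), which extends to all $x$ by density.

### Step 4: Propagation of the error

Let $e_n=z_n-Z_n$, and suppose that $N^{1/2}\|e_n\|\le\eta_1$ for a small constant $\eta_1$. At $\tau=\tau_n$, define

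$$X=|m[e_n]|,\qquad Y^2=|g_{\rm a}[e_n]|^2+|g_{\rm p}[e_n]|^2.$$

For $f$ and $s$ as in Step 2, the Cauchy–Schwarz inequality gives $|f(sD)e_n|\le CN^{1/2}\|e_n\|\le C\eta_1$. In particular $X+Y\le C\eta_1$.

Fix $t$ and put $s=\epsilon e^\sigma/\omega(t)$. Divide the transforms $W$ and $G$ of $z_n$ by $Z_n(t)$. By (9), they then equal $m(e^\sigma)$ and $g(e^\sigma)$ up to $O(\epsilon+\eta_1)$, in $C^2$ on bounded sets of $\sigma$. Lemma 1 applies when $\eta_1$ is small and $N$ is large. It gives a ridge point with $\sigma_*=O(\epsilon+\eta_1)$, which lies in the band $J$.

The normalized modulus at this point is $1+O(\epsilon+\eta_1)$. Any other ridge point in the band has $|\sigma|>\sigma_0$, and hence has a smaller modulus. So $s_n(t)$ is uniquely defined, and it is smooth by the implicit function theorem.

By (9) and (10),

$$|W'(0)|\le C(\mu\epsilon+Y),\qquad |F(0)|\le C(\mu\epsilon^2+\mu\epsilon X+Y).$$

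Together with (3) and the first part of (10), this gives

$$e_{n+1}=m[e_n]+R,\qquad |R|\le C\big(\mu\epsilon^3+\mu\epsilon^2X+\mu\epsilon Y+Y^2\big).$$

Now expand $(X+|R|)^2$, using

$$2\mu\epsilon^3X\le\mu\epsilon^2X^2+\mu\epsilon^4,\qquad C\mu\epsilon XY\le\tfrac12c_0Y^2+C'\mu\epsilon^2X^2.$$

The remaining terms involving $Y$ are at most $C(\eta_1+\epsilon^2)Y^2$. For small $\eta_1$ and large $N$, we obtain the pointwise bound

$$|e_{n+1}|^2\le(1+C\mu\epsilon^2)X^2+c_0Y^2+C\mu\epsilon^4.\tag{13}$$

Integrating and applying (12),

$$\|e_{n+1}\|^2\le(1+C\mu\epsilon^2)\|e_n\|^2+C\mu\epsilon^4.$$

The sum $\sum_ne^{-\tau_n/2}\epsilon^2$ is bounded independently of $N$. Hence $\|e_n\|\le C(\epsilon+\|e_0\|)$ provided the smallness assumption has held at all earlier steps. For $\eta$ small and $N_0$ large, this bound implies the assumption at step $n$. Induction proves (7).

### Step 5: Convergence

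Fix $N$ and write $z_n=\zeta_ne^{iNt}+z_n^\perp$, with $z_n^\perp$ orthogonal to $e^{iNt}$. By Step 1, $Z_n$ tends uniformly to a tone of amplitude $a_\infty$. By (7), for all large $n$, $|\zeta_n|$ is close to $a_\infty$ and $N^{1/2}\|z_n^\perp\|\le C(\eta+N^{-1/2})$.

After adjusting $\eta$ and $N_0$ if necessary, Step 4 applies with both $Z_n$ and $Z_{n+1}$ replaced by $\zeta_ne^{iNt}$, and with $\omega=1$ and $\mu=0$. The operators are now Fourier multipliers, so (11) and (13) give

$$|\zeta_{n+1}-\zeta_n|^2+\|z_{n+1}^\perp\|^2\le\sup_{k\ne N}\frac{1+m^2(k/N)}2\ \|z_n^\perp\|^2.$$

The supremum is less than one. Thus $z_n^\perp$ decays geometrically and $\zeta_n$ converges. ∎

## Appendix B: The Limit of Long Wavelets

Fix $\gamma$ and let $P\to\infty$. We have $m(e^{y/P})=e^{-h(y)}$, where

$$h(y)=(P/\gamma)^2\big(e^{\gamma y/P}-1-\gamma y/P\big).$$

The function $h$ is convex and tends to $y^2/2$ locally uniformly, with all derivatives. Consequently, for each $L$ and all sufficiently large $P$,

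$$h(y)\ge L|y|-C_L.\tag{14}$$

Likewise, $Pg(e^{y/P})$ is $e^{-h(y)}$ times a factor that tends to $y$. This factor and its derivatives are $O(e^{|y|})$.

For $|\sigma|\le1$, define

$$M_\sigma(k)=m\big(e^{\sigma/P}(1+k/P)\big),\qquad K_\sigma(k)=Pg\big(e^{\sigma/P}(1+k/P)\big).$$

Then

$$M_\sigma(k)\to e^{-(k+\sigma)^2/2},\qquad K_\sigma(k)\to(k+\sigma)e^{-(k+\sigma)^2/2}.\tag{15}$$

The convergence is uniform, and it remains so after any fixed number of differentiations in $(k,\sigma)$ and multiplication by any fixed power of $1+|k|$.

To see this, put $y=\sigma+P\ln(1+k/P)$ for $k>-P$. Each differentiation, and each factor $1+|k|$, costs at most $Ce^{|y|}$. By (14), the resulting expressions are uniformly $O(e^{-|y|})$ for large $P$. They therefore join continuously to zero at $k=-P$, and local convergence implies uniform convergence.

It follows that the time-domain kernels of these filters converge uniformly, with any fixed number of derivatives and any fixed polynomial weight. The kernel of $M_0$ tends to the standard Gaussian density $\mathcal G$.

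## Appendix C: Proof of the Ridge Rigidity Theorem

A pure tone is exactly recovered along $s=1/\omega$. For the converse, suppose that there are bounded exactly recovered signals $z$, other than tones, for a sequence $P\to\infty$. All limits below are taken along this sequence or a subsequence.

Translation, dilation and multiplication by a nonzero constant preserve exact recovery. We may therefore assume

$$\sup|z|=1,\qquad z(0)\in[1-1/P,\,1],\qquad s(0)=1/P.$$

Write $z=e^{iPt}u$ and $s(t)=e^{\sigma(t)/P}/P$. Then $W=e^{iPt}M_\sigma(D)u$ and $PG=e^{iPt}K_\sigma(D)u$. Define

$$w=M_0(D)u,\qquad V=(V_{\rm a},V_{\rm p}),$$

where $V_{\rm a}$ and $V_{\rm p}$ are the two versions of $K_0(D)u$. Then

$$w'=iV_{\rm p},\qquad \partial_\sigma M_\sigma(D)u\big|_{\sigma=0}=-V_{\rm a},\qquad w(0)=u(0)\to1,\qquad \sup|w|\to1.$$

The last limit holds because the $L^1$ norm of the kernel of $M_0$ tends to one.

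### Step 1: The ridge where $w$ is close to one

Since $|u|\le1$, we have $|u-1|^2\le2(1-\Re u)$. Hence

$$(\mathcal G*|u-1|^2)(t)\le2|w(t)-1|+o(1),$$

uniformly in $t$. The kernels of $K_0$ and of $\partial_\sigma K_\sigma|_{\sigma=0}$ are bounded by $C(1+|t|)^{-5}$, and their integrals are $0$ and $1$ respectively. Two facts follow.

(a) If $w(t_P)\to1$ along a sequence of times $t_P$, then $V(t_P+\cdot)\to0$ locally uniformly.

(b) There is a fixed $\delta_0>0$ such that, for large $P$, the functions $\sigma\mapsto M_\sigma(D)u(t)$ and $\sigma\mapsto K_\sigma(D)u(t)$ satisfy (2) whenever $|w(t)-1|<\delta_0$. The constant $C_0$ is independent of $P$, by Appendix B.

Let $I_0$ be the component of $\{|w-1|<\delta_0\}$ containing $0$. Consider the set of $t\in I_0$ with $z(t)\ne0$ and $|\sigma(t)|<\sigma_0$. It is open and contains $0$. It is also closed in $I_0$, since Lemma 1 gives $|z|\ge\frac12$ and $|\sigma|\le\sigma_0/2$ on it. Thus $\sigma(t)$ is the zero $\sigma_*$ of Lemma 1 throughout $I_0$, and (3) gives

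$$|u-w|\le C|V|^2\quad\text{on }I_0.\tag{16}$$

If $V$ vanished identically, $w$ would be constant and $I_0=\mathbb R$, so (16) would make $z$ a tone. Hence $V\not\equiv0$.

The responses $ikK_0$ and $K_0^{\rm a}-K_0^{\rm p}$ vanish to second order at $k=0$. The function $1-M_0$ has a double zero there, with second derivative one, and is uniformly bounded below away from $0$. By (15), the quotients of these responses by $1-M_0$ have derivatives of orders $0$ to $5$ bounded in $L^1$, uniformly in $P$. Applying the quotient filters to $u-w=(1-M_0(D))u$ gives, for every $t$,

$$|V'(t)|+|V_{\rm a}(t)-V_{\rm p}(t)|\le C\int\frac{|u-w|(t-y)}{(1+|y|)^5}\,dy.\tag{17}$$

### Step 2: Selection of a point

Choose $\delta\to0$ so slowly that $|w(0)-1|$ and $|\sup|w|-1|$ are both $o(\delta)$. Let $I$ be the component of $\{|w-1|<\delta\}$ containing $0$. We will show that, for large $P$,

$$V\ne0\quad\text{and}\quad|V'|+|V_{\rm a}-V_{\rm p}|\le C|V|^2\qquad\text{on }I.\tag{18}$$

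Take any $t_1\in I$. Let $t_*$ minimize $|V(t)|^{-1/2}+|t-t_1|$ over $\mathbb R$, and let $\Lambda$ be the minimum value. Put

$$d(t)=\Lambda-|t-t_1|,\qquad \ell=d(t_*)=|V(t_*)|^{-1/2}.$$

Wherever $d>0$, minimality and integration of $|w'|\le|V|$ from $t_1$ give

$$|V|\le d^{-2},\qquad |w-1|\le\delta+1/d.\tag{19}$$

In particular, the interval $\{d\ge3/\delta_0\}$ is contained in $I_0$.

### Step 3: The length $\ell$ tends to infinity

Suppose instead that $\ell$ stays bounded along a subsequence, for some choice of the points $t_1$. By (a), $|t_*-t_1|\to\infty$. We treat the case $t_*>t_1$, the other being its mirror image.

Shift time so that $t_1+\Lambda$ is the origin. Then $t_*=-\ell$, and $d(t)=|t|$ on any fixed compact subset of $t<0$ once $P$ is large. Pass to a weak-$*$ limit $u_\infty$ of $u$, with $|u_\infty|\le1$. By Appendix B, the filtered versions of $u$ converge locally uniformly to the corresponding Gaussian filterings of $u_\infty$. Since $|V(-\ell)|=\ell^{-2}$ is bounded below, $u_\infty$ is not constant.

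From (19),

$$|\mathcal G*u_\infty-1|\le1/|t|\qquad(t<0).\tag{20}$$

For $t<-3/\delta_0$, we have $u(t)=M_{\sigma(t)}(D)u(t)$ with $|\sigma(t)|\le\sigma_0$. Passing to the limit gives, almost everywhere on this half-line,

$$|u_\infty(t)|\le\max_{|\sigma|\le\sigma_0}\Big|\int\mathcal G(y)e^{i\sigma y}u_\infty(t+y)\,dy\Big|\le(\mathcal G*|u_\infty|)(t).\tag{21}$$

Let $f=1-|u_\infty|\ge0$, and let $H(t)=\int_{|t|}^\infty(y-|t|)\mathcal G(y)\,dy$. Then $0<H\le\mathcal G$, and $(H*f)''=\mathcal G*f-f$ in the sense of distributions. By (21), $H*f$ is concave on the half-line. By (20),

$$0\le H*f\le\mathcal G*f\le1/|t|.$$

A nonnegative concave function on a left half-line that tends to zero at $-\infty$ vanishes identically. Because $H$ is positive everywhere, $f=0$ almost everywhere on the whole line.

Thus $|u_\infty|=1$, and equality holds in (21). Equality in the triangle inequality forces $u_\infty(t)=\zeta e^{-i\sigma t}$ for constants $\zeta$ and $\sigma$. Then (20) forces $u_\infty=1$, which is a contradiction. Since the choice of $t_1$ was arbitrary, $\ell\to\infty$ uniformly for $t_1\in I$.

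### Step 4: Proof of (18)

For $|t-t_*|\le\ell/2$ we have $d\ge\ell/2$, so (16) and (19) give $|u-w|\le C\ell^{-4}$. Elsewhere $|u-w|\le3$. Hence (17) yields

$$|V'(t_*)|+|V_{\rm a}(t_*)-V_{\rm p}(t_*)|\le C\ell^{-4}=C|V(t_*)|^2.$$

The derivative of $|V|^{-1/2}$ at $t_*$ is then at most $\frac12\ell^3\cdot C\ell^{-4}=o(1)$ in modulus. If $t_*\ne t_1$, minimality would require this derivative to be $\pm1$. So $t_*=t_1$ for large $P$. This proves (18), and also shows that $\sup_I|V|\to0$.

### Step 5: The contradiction

By (18), on $I$ we have $|V|\le2|w'|$ and $|w''|\le C|w'|^2$. Along the plane curve traced by $w$, the function $\ln w'$ therefore changes by at most $C$ times the arclength.

The ridge condition at $t=0$, where $w>0$, says that $V_{\rm a}(0)$ or $V_{\rm p}(0)$ is purely imaginary. In either case, (18) gives

$$\Im w'(0)=\Re V_{\rm p}(0)=o(|w'(0)|).$$

So, in one of the two directions of time, the unit tangent of the curve at $t=0$ is $1+o(1)$.

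Follow the curve in that direction for arclength $\delta/2$. This keeps $t$ in $I$, and it takes a finite time because the speed stays comparable to $|w'(0)|$. The unit tangent remains $1+o(1)$, so $\Re w$ increases by at least $\delta/4$. This is impossible, because $\sup|w|-w(0)=o(\delta)$. ∎

## Appendix D: Construction of the Unbiased Chirp

Let $z=t_+^\lambda$ with $0<\Re\lambda<\beta$. For $t>0$, homogeneity gives $W(t,ts)=t^\lambda W(1,s)$, and likewise for $G$. It suffices to find $\lambda$ and a ridge point $(1,s_1)$ with $W(1,s_1)=1$, since $s(t)=ts_1$ is then the required curve.

Multiply $z$ by $e^{-\varepsilon t}$, take Fourier transforms, and let $\varepsilon\downarrow0$. Dominated convergence in both domains gives

$$W(1,s)=\frac{\Gamma(\lambda+1)}{2\pi}\int_0^\infty m(s\omega)\,(i\omega)^{-\lambda-1}e^{i\omega}\,d\omega.\tag{22}$$

Let $\lambda=(vP+iP^2)/c$, with $(v,c)$ in a small closed disk about $(v_*,c_*)$. Then $0<\Re\lambda<\beta$ for large $P$. Put $\nu=P^2/c$, $\omega=\nu e^{y/P}$ and $s=e^{\sigma/P}/\nu$. Equation (22) becomes

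$$W=\frac{\Gamma(\lambda+1)e^{i\nu}}{2\pi iP(i\nu)^\lambda}\int e^{-h(y+\sigma)}\exp\Big\{-\frac{vy}c+i\nu\Big(e^{y/P}-1-\frac yP\Big)\Big\}dy.$$

By Stirling's formula, the prefactor tends to $(2\pi ic)^{-1/2}e^{-iv^2/(2c)}$. The integrand is dominated by means of (14). Hence

$$W\to W_\infty=\frac1{\sqrt{2\pi ic}}\int e^{-(y+\sigma)^2/2+i(y+iv)^2/(2c)}\,dy=\frac1{\sqrt{1+ic}}\exp\Big\{-\frac{(\sigma-iv)^2}{2(1+ic)}\Big\}.$$

In the same way, $PG\to-\partial_\sigma W_\infty$. Both limits hold with one $\sigma$-derivative, uniformly for $(v,c)$ in the disk and for bounded $\sigma$. It follows that

$$PF\to\frac{\sigma-cv}{1+c^2}$$

in the same sense. For large $P$ there is therefore a ridge point $\sigma=cv+o(1)$, depending continuously on $(v,c)$. At this point, uniformly on the disk,

$$W\to e^{\Phi(v,c)/2},\qquad \Phi(v,c)=v^2(1+ic)-\ln(1+ic).$$

The equation $\Phi=0$ is equivalent to $v^2=\frac12\ln(1+c^2)$ together with $c\ln(1+c^2)=2\arctan c$. The function $c\ln(1+c^2)-2\arctan c$ is increasing on $[1,2]$ and changes sign there, so $c_*$ is well defined and $\Phi(v_*,c_*)=0$. As a map of the plane, $\Phi$ has Jacobian determinant

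$$2v\Big(v^2+\frac{c^2-1}{c^2+1}\Big),$$

which is positive at $(v_*,c_*)$.

Thus $e^{\Phi/2}-1$ winds once around zero along every sufficiently small circle about $(v_*,c_*)$. By uniform convergence, so does the ridge value of $W-1$ when $P$ is large. It must then vanish at some point $(v_P,c_P)$ inside the circle. Shrinking the circle as $P$ grows proves the first assertion.

For the second, write $(t+i0)^\lambda=t_+^\lambda+e^{i\pi\lambda}(-t)_+^\lambda$. The transform of $(-t)_+^\lambda$ is given by (22) with $-i\omega$ in place of $i\omega$ in the power. The transforms $W$ and $G$ of $(t+i0)^\lambda$ are therefore those of $t_+^\lambda$ multiplied by $1-e^{2\pi i\lambda}$. This factor tends uniformly to one, and the same argument applies. ∎
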